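# On PAC Learning with Monotonic Noise under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the monotonic noise model, each label is flipped with a probability which is an unknown nonincreasing function of the example's distance from the target hyperplane. Earlier efficient algorithms for this model require a special distribution, a margin, or a Lipschitz condition. We give a polynomial-time algorithm which requires none of these. Under any distribution on $\mathbb Q^n$ its expected prediction error is at most $\eta+\epsilon$, where $\eta$ is the overall noise rate. This is optimal to within $\epsilon$ if no flip probability exceeds $1/2$. The bound $\eta+\epsilon$ still holds if an adversary lowers the flip probabilities, so it covers Massart noise as well. The same algorithm learns any conditional mean $u(w\cdot x)$, for bounded labels and an arbitrary nondecreasing $u$, to expected $L_1$ error $\epsilon$. It uses only $O(n\log^2(n/\epsilon)/\epsilon^6)$ examples, whatever their bit length. Its hypothesis is not a halfspace, but with a larger polynomial number of examples we obtain a halfspace when the noise is exactly monotonic and never exceeds $1/2$. Finally, we show that statistical query algorithms cannot efficiently reach error $\eta+\epsilon$ if the noise instead grows with the distance.

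## 1 INTRODUCTION

Halfspaces can be learned in polynomial time under any distribution even if every label is flipped with the same probability $\eta<1/2$. This is the classification noise model of Angluin and Laird [1], and the result is due to Blum et al. [3] and Cohen [9]. In practice, however, one expects borderline examples to be mislabelled more often than clear ones. Bylander [5, 6] therefore let the flip probability be any nonincreasing function of the distance from the target hyperplane. This *monotonic noise* model includes classification noise, logistic noise and probit noise.

Servedio [30] showed that under the uniform distribution on the sphere, monotonic noise is handled by an algorithm called AVERAGE, which outputs the mean of the signed examples. It needs a number of examples which is nearly linear in the dimension $n$. The analysis relies on the symmetry of the sphere, and Bylander's own algorithm is also efficient only for certain distributions. This leaves a basic question: can monotonic noise, like classification noise, be tolerated under every distribution?

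Two later lines of work come close to this question. The first studies *single-index models*, in which $E[y\mid x]=u(w\cdot x)$ for an unknown nondecreasing $u$. Kalai [24], Kalai and Sastry [25] and Kakade et al. [23] gave efficient algorithms for Lipschitz $u$ and bounded $w$ and $x$, and Menon et al. [28] applied these methods to Bylander's model. Chen et al. [8] allowed an adversary to reduce the noise in such a Lipschitz model, and Chandrasekaran et al. [7] treated a known $u$ under a margin assumption. The bounds in these papers grow polynomially with the Lipschitz constant or the inverse margin. Even over $\{0,1\}^n$, the inverse margin of a halfspace can be $2^{\Omega(n\log n)}$ [20].

The second line studies *Massart noise*, in which the flip probabilities are arbitrary subject to an upper bound $\eta_{\max}<1/2$. Diakonikolas, Gouleakis and Tzamos [11] achieved error $\eta_{\max}+\epsilon$ under any distribution. Later work made the hypothesis a halfspace [8] and, separately, made the sample size independent of the bit length of the examples [15]. For monotonic noise the guarantee $\eta_{\max}+\epsilon$ may say nothing: logistic noise approaches $1/2$ at the hyperplane, however small its average is. Moreover, reaching the optimal error under general Massart noise is hard, both for statistical query algorithms [8, 12] and under cryptographic assumptions [13].

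We answer the question affirmatively. Sections 3 and 4 present and analyze an algorithm, LEVEL-AVERAGE, which applies AVERAGE to rescaled examples within each level set of its current predictions. For examples with rational coordinates we obtain the following results.

- **Monotonic noise (Section 5).** Under any distribution, the algorithm achieves expected error $\eta+\epsilon$ in polynomial time, where $\eta$ is the *average* of the monotonic noise function. The actual flip probabilities may be anything below that function.
- **Single-index models (Section 6).** Under any distribution, it learns every monotone single-index model with bounded labels. No continuity, margin or norm assumption is needed. With more examples, still polynomially many, the hypothesis can be put in the form $\hat u(\hat w\cdot x)$.
- **Monotonicity matters (Section 7).** If the noise is a nondecreasing function of the distance, then no efficient statistical query algorithm achieves error $\eta+\epsilon$.

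LEVEL-AVERAGE uses $O(n\log^2(n/\epsilon)/\epsilon^6)$ examples. Since $\Omega(n)$ examples are needed even without noise [4], the dependence on $n$ is optimal up to logarithmic factors. To our knowledge, a polynomial-time distribution-free algorithm with nearly linear sample size was not previously known even for classification noise or Massart noise. We have not tried to optimize the exponent of $1/\epsilon$, and on the uniform sphere AVERAGE remains the better algorithm.

## 2 PRELIMINARIES

A labelled example is a pair $\langle x,y\rangle$, where $x$ is drawn from an unknown distribution $\mathcal D$ on $\mathbb Q^n$ and $y\in[-1,1]$ is rational. Examples are independent and identically distributed. We write
$$p(x)=E[y\mid x],\qquad d=n+1,\qquad \bar x=(x,1)\in\mathbb Q^d,$$
and we set $\mathrm{sign}(0)=1$. The symbol $\|\cdot\|$ denotes the Euclidean norm.

"Polynomial time" means time polynomial in $n$, $1/\epsilon$, the bit length of the examples, and $1/\delta$ when there is a confidence parameter $\delta$. Our sample sizes do not depend on the bit length. The target parameters $w$ and $\theta$ may be arbitrary reals.

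### 2.1 MONOTONIC NOISE

**Definition 1** *Let $f(x)=\mathrm{sign}(w\cdot x-\theta)$, let $\hat\eta:[0,\infty)\to[0,1]$ be nonincreasing, and let the labels lie in $\{-1,1\}$. The examples have* monotonic noise *if, for every $x$,*
$$\Pr[y\ne f(x)\mid x]=\hat\eta(|w\cdot x-\theta|).$$
*They have* dominated monotonic noise *if this holds with "$\le$" in place of "$=$". In both cases the* rate *is $\eta=E_{x\sim\mathcal D}[\hat\eta(|w\cdot x-\theta|)]$.*

The learner knows neither $\hat\eta$ nor $\eta$. When $\hat\eta$ is constant, the two models are classification noise and Massart noise. The dominated model is modelled on the misspecified generalized linear models of [8], without their Lipschitz and norm conditions.

For a $\{-1,1\}$-valued hypothesis $H$ let $\mathrm{err}(H)=\Pr[H(x)\ne y]$. Under monotonic noise $\mathrm{err}(f)=\eta$, and
$$\mathrm{err}(H)-\eta=E\big[(1-2\hat\eta(|w\cdot x-\theta|))\cdot\mathbf 1[H(x)\ne f(x)]\big].\tag{1}$$
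Thus $\eta$ is the least possible error if $\hat\eta\le1/2$. If $\hat\eta\le\eta_{\max}<1/2$, then $\mathrm{err}(H)\le\eta+\epsilon$ implies $\Pr[H(x)\ne f(x)]\le\epsilon/(1-2\eta_{\max})$.

On the uniform sphere $f$ can be recovered whenever $\eta<1/2$ [30], but for general distributions this is impossible. Let $\mathcal D$ be uniform on $\{(1,0),(0,1)\}$, and take $\theta=0$, $\hat\eta(1)=1/2$ and $\hat\eta(2)=0$. The targets $w=(2,1)$ and $w=(2,-1)$ then generate the same examples at rate $1/4$, although they disagree with probability $1/2$. For this reason we measure success by $\mathrm{err}(H)$.

### 2.2 SINGLE-INDEX MODELS

**Definition 2** *The examples follow a* monotone single-index model *if $p(x)=u(w\cdot x)$ for some $w\in\mathbb R^n$ and some nondecreasing $u:\mathbb R\to[-1,1]$.*

Monotonic noise with $\hat\eta\le1/2$ is the special case $u(t)=\mathrm{sign}(t-\theta)(1-2\hat\eta(|t-\theta|))$. A general $u$ need not be symmetric about any point.

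### 2.3 TWO FACTS

The first fact is Chebyshev's sum inequality. A continuous form of it drives the analysis of AVERAGE in [30, Lemma 7].

**Fact 1** *If $\omega_i\ge0$ and $(r_i-r_j)(s_i-s_j)\ge0$ for all $i,j$, then*
$$\Big(\sum_i\omega_i\Big)\Big(\sum_i\omega_ir_is_i\Big)\ge\Big(\sum_i\omega_ir_i\Big)\Big(\sum_i\omega_is_i\Big).$$

This follows by expanding $\sum_{i,j}\omega_i\omega_j(r_i-r_j)(s_i-s_j)\ge0$.

Given $x_1,\dots,x_m\in\mathbb Q^n$, multiply the vectors $\bar x_i$ by the least common denominator of their entries. Let $U$ be the largest absolute value of a resulting entry, and put $R=(2dU)^d$. The number $R$ has polynomially many bits.

**Fact 2** *Consider a system of inequalities in $a\in\mathbb R^d$, each of the form $\pm a\cdot\bar x_i\ge1$ or $a\cdot(\pm\bar x_i\pm\bar x_j)\ge0$. If the system has a solution, then it has one with $\|a\|\le R$.*

Indeed, after clearing denominators all coefficients are integers of magnitude at most $2U$. A minimal face of the solution set is defined by turning some of the inequalities into equations [29]. By Cramer's rule it contains a point whose coordinates have magnitude at most $d!\,(2U)^d$.

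## 3 THE ALGORITHM

Let $\alpha\le1/3$ be the reciprocal of an integer, and let $\Lambda$ be the least positive integer with $e^\Lambda\ge128\,d\Lambda^2/\alpha^7$. We set
$$\ell=\frac{\alpha^4}{8\Lambda^2},\qquad m=\frac{8d}{\ell\alpha^2},\qquad T=\frac{m\ell}{\alpha^2},\qquad B=\frac{\ell^2}{\alpha^3},\qquad \beta=\frac{\Lambda}{\alpha}.$$
Then $\Lambda=O(\log(n/\alpha))$, $m=64\,d\Lambda^2/\alpha^6$, and $e^\Lambda\ge2m/\alpha$.

The input is a list of $m$ labelled examples $\langle x_i,y_i\rangle$, and the output is a vector $h\in[-1,1]^m$ of predictions for these same points. Section 3.4 explains how to predict on new points. We also set $\mu=\alpha^2/(4mR^2)$, which depends on the $x_i$ but not on the labels.

### 3.1 RESCALING A SET OF EXAMPLES

The following procedure shrinks a few of the examples in a set $S\subseteq\{1,\dots,m\}$ until no single example dominates any direction. It is a regularized form of the reweighting of Cohen et al. [10]. It takes the place of outlier removal in [3] and of the Forster transform in [15].

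Given weights $\omega_i>0$ for $i\in S$, define
$$G=\mu I+\sum_{i\in S}\omega_i^2\,\bar x_i\bar x_i^{\top},\qquad K_{ij}=\omega_i\omega_j\,\bar x_i^{\top}G^{-1}\bar x_j\quad(i,j\in S).$$

SHRINK($S$):
1. Set $\omega_i=1$ for all $i\in S$.
2. **while** some $i\in S$ has $K_{ii}>\ell$, halve $\omega_i$ for the least such $i$ and recompute $K$.
3. **return** $\omega$ and $K$.

**Lemma 1** *SHRINK runs in polynomial time, and its output has the following properties.*

1. *For all $i,j\in S$ we have $|K_{ij}|\le\ell$ and $\sum_jK_{ij}^2\le\ell$.*
2. *At most $4d/\ell$ indices have $\omega_i<1$.*
3. *If $a\in\mathbb R^d$ and $z_i=\omega_i(a\cdot\bar x_i)$ for $i\in S$, then $\|Kz-z\|\le\sqrt\mu\,\|a\|$.*

**Proof:** Let $X$ be the matrix with rows $\omega_i\bar x_i^{\top}$, so that $K=X(\mu I+X^{\top}X)^{-1}X^{\top}$. The nonzero eigenvalues of $K$ are the numbers $s^2/(\mu+s^2)$, where $s$ ranges over the nonzero singular values of $X$. Hence $0\preceq K^2\preceq K$ and $\mathrm{tr}\,K\le d$. At termination this gives $|K_{ij}|\le\sqrt{K_{ii}K_{jj}}\le\ell$ and $\sum_jK_{ij}^2\le K_{ii}\le\ell$, which is part 1.

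For part 3, note that $z=Xa$ and $Kz-z=-\mu XG^{-1}a$. The singular values of $\mu XG^{-1}$ are $\mu s/(\mu+s^2)\le\sqrt\mu$.

Halving $\omega_i$ subtracts $\frac34\omega_i^2\bar x_i\bar x_i^{\top}$ from $G$, so $G^{-1}$ can only increase in the semidefinite order. Thus $K_{ii}$ remains above $\ell/4$, and no other diagonal entry decreases. Every index which has ever been halved therefore has $K_{ii}>\ell/4$ at the end. Part 2 now follows from $\mathrm{tr}\,K\le d$.

Each halving multiplies $\det G$ by $1-\frac34K_{ii}<1-\frac34\ell$, and $\det G\ge\mu^d$ always. So there are at most $\frac{4d}{3\ell}\ln(1+\sum_i\|\bar x_i\|^2/\mu)$ halvings. This is polynomial, and all numbers which arise are rationals of polynomial length. ■

### 3.2 LEVEL-AVERAGE

Divide $[-1,1]$ into the $2/\alpha$ intervals $[v,v+\alpha)$ with $v$ a multiple of $\alpha$, taking the last one to be closed. Besides the predictions $h_j$, the algorithm keeps a *charge* $c_j$ for each example. Index $j$ is *active* if $c_j\le B$. A *cell* is a nonempty set $S$ consisting of all active indices whose predictions lie in one interval, and $v_S$ denotes the left endpoint of that interval.

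LEVEL-AVERAGE($\langle x_1,y_1\rangle,\dots,\langle x_m,y_m\rangle$):
1. Set $h^1=0\in\mathbb R^m$ and $c_1=\dots=c_m=0$.
2. **for** $t=1$ **to** $T$ **do**
   - (a) Run SHRINK on each cell of $h^t$. Let $K^t$ be the $m\times m$ matrix which has the resulting matrices as diagonal blocks and is zero elsewhere.
   - (b) Let $g^t=K^t(y-h^t)$. Choose $(i,\sigma)\in\{1,\dots,m\}\times\{-1,1\}$ with probability proportional to $\exp(\beta\sigma g^t_i)$.
   - (c) For every $j$, let $h^{t+1}_j$ be $h^t_j+\sigma(\alpha/\ell)K^t_{ij}$ clipped to $[-1,1]$, and add $(K^t_{ij})^2$ to $c_j$.
3. Choose $t^*$ uniformly from $\{1,\dots,T\}$ and **return** $h^{t^*}$.

The *transcript* $\Pi$ consists of the $T$ pairs $(i,\sigma)$ together with $t^*$. The labels are used only in the random choice in step (b). Once the $x_i$ are fixed, the predictions, charges, cells, weights and matrices of each round are determined by the earlier pairs in the transcript.

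### 3.3 WHY LEVEL-AVERAGE WORKS

Within a cell, write $\tilde x_j=\omega_jG^{-1/2}\bar x_j$ for the rescaled examples. Then
$$g_i=\tilde x_i\cdot\sum_j(y_j-h_j)\tilde x_j.$$
So step (b) runs AVERAGE on the residual labels and looks for an example which is aligned with the result. Step (c) adds a multiple of the linear function $\tilde x_i\cdot\tilde x$ to the predictions, as the Perceptron algorithm would. This reduces the squared error whenever $g$ has a large entry, so in a typical round all entries of $g$ are small. It follows that no affine function is correlated with the residuals in any cell, where correlation is measured relative to the function's own weighted $L_1$ norm.

On the other hand, if the predictions in a cell are poor, then Fact 1 shows that the target affine function or a constant function *is* correlated with them. Fact 1 holds for any weights, so rescaling does not harm this argument. Since the correlation is relative, the margin never appears.

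The remaining difficulty is that the same labels are reused for $T=\Theta(n/\alpha^4)$ rounds. We handle this with ideas from differential privacy. Step (b) is the exponential mechanism of McSherry and Talwar [27]. The charges give each example its own budget, in the spirit of Gupta et al. [19] and Feldman and Zrnic [18]. Privacy is known to prevent overfitting [2, 16], and it was combined with updates on level sets by Hébert-Johnson et al. [22]. Kalai [24] and Chen et al. [8] also refine a partition of the examples according to predicted values. What makes the sample size nearly linear here is that a round charges all the examples together at most $\ell$, while a useful round lowers the squared error by about $\alpha^2/\ell$.

### 3.4 PREDICTING ON NEW EXAMPLES

We use a leave-one-out construction, as in [21]. The learner draws $m-1$ labelled examples, a uniformly random position $j\in\{1,\dots,m\}$, and random bits for one run of LEVEL-AVERAGE. To evaluate its hypothesis $H$ at a point $x$, it inserts $\langle x,0\rangle$ at position $j$, runs LEVEL-AVERAGE with the stored bits, and returns the $j$-th coordinate of the output.

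The random choices are made to a precision of $O(\log(mT/\alpha))$ bits, which changes their joint distribution by at most $\alpha$ in total variation. All other arithmetic is exact. The predictions remain of polynomial length because each is obtained by adding at most $T$ rationals of polynomial length, with clipping. Thus $H$ is a fixed function from $\mathbb Q^n$ to $[-1,1]$ which can be evaluated in polynomial time. We analyze the algorithm with exact sampling and account for the difference in Lemma 7.

## 4 ANALYZING THE LEVEL-AVERAGE ALGORITHM

In Lemmas 2 through 6 the points $x_1,\dots,x_m$ are fixed, and we write $p_i=p(x_i)$. The symbols $h$, $K$, $g$ and $\omega$ without superscripts, and the cells $S$, refer to round $t^*$. We put $\omega_j=0$ for indices which are inactive in that round.

### 4.1 A SMALL EMPIRICAL RESIDUAL

**Lemma 2** *We always have $\sum_j(1-\omega_j)\le2\alpha m$, and no charge ever exceeds $2B$.*

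**Proof:** By Lemma 1 each round adds at most $\ell$ to the total charge. Since $T\ell=\alpha mB$, at most $\alpha m$ indices become inactive. At most $(2/\alpha)(4d/\ell)=\alpha m$ active indices have $\omega_j<1$. This proves the first claim.

A charge grows by at most $\ell^2\le B$ in one round, and it stops growing once it exceeds $B$. This proves the second. ■

**Lemma 3** *For every label vector $y\in[-1,1]^m$ we have $E\|g\|_\infty\le2\alpha$.*

**Proof:** Clipping cannot move a prediction away from its label. So if $(i,\sigma)$ is chosen in round $t$, Lemma 1 gives
$$\|y-h^{t+1}\|^2\le\|y-h^t\|^2-\frac{2\alpha}{\ell}\,\sigma g^t_i+\frac{\alpha^2}{\ell}.$$
Let $Z$ be the normalizing constant in step (b). The conditional expectation of $\beta\sigma g^t_i$ equals $\ln Z$ minus the entropy of the choice. We have $\ln Z\ge\beta\|g^t\|_\infty$, and the entropy is at most $\ln(2m)\le\Lambda$. Hence the conditional expectation of $\sigma g_i^t$ is at least $\|g^t\|_\infty-\alpha$.

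Summing over the rounds and using $\|y-h^1\|^2\le m$, we get
$$\frac1T\sum_{t=1}^TE\|g^t\|_\infty\le\alpha+\frac{m\ell}{2\alpha T}+\frac\alpha2=2\alpha.\qquad■$$

### 4.2 A SMALL INFLUENCE FOR EACH LABEL

**Lemma 4** *Let $y,y'\in[-1,1]^m$ differ in a single coordinate, and let $\Pi$ and $\Pi'$ be the transcripts on these label vectors. For every function $F$ from transcripts to $[0,1]$,*
$$E[F(\Pi)]\le e^{\alpha}E[F(\Pi')]+\frac{\alpha}{2m}.$$

**Proof:** Let $j$ be the coordinate in which the vectors differ, and let $P$ and $P'$ be the two distributions on transcripts. All expectations below are under $P$, and $E_t$ denotes expectation conditioned on the rounds before round $t$. If $(i,\sigma)$ is chosen in round $t$, put
$$X_t=\beta\sigma K^t_{ij}(y'_j-y_j).$$
Given the earlier rounds, $K^t$ and $h^t$ are the same for both label vectors. So the probability of this choice under $P'$ is $e^{X_t}/E_t[e^{X_t}]$ times its probability under $P$. Therefore
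$$L:=\ln\frac{P(\Pi)}{P'(\Pi)}=\sum_{t=1}^T\big(\ln E_t[e^{X_t}]-X_t\big).$$

Let $\lambda=2\Lambda/\alpha$. By Lemmas 1 and 2, every transcript satisfies
$$\lambda|X_t|\le2\lambda\beta\ell=\frac{\alpha^2}{2}\le\frac1{10},\qquad 2\lambda^2\sum_tX_t^2\le16\lambda^2\beta^2B=\alpha.$$
For $|s|\le1/10$ we have $e^{-s-2s^2}\le1-s-s^2$ and $e^s\le1+s+s^2$. Consequently
$$E_t\big[e^{-\lambda X_t-2\lambda^2X_t^2}\big]\le\exp\big(-\lambda E_t[X_t]-\lambda^2E_t[X_t^2]\big)$$
and
$$\big(E_t[e^{X_t}]\big)^\lambda\le\exp\big(\lambda E_t[X_t]+\lambda E_t[X_t^2]\big).$$
Since $\lambda\ge1$, the product of these two quantities is at most 1. Applying this round by round yields $E[\exp(\lambda L-2\lambda^2\sum_tX_t^2)]\le1$, and so $E[e^{\lambda L}]\le e^\alpha$. By Markov's inequality,
$$P[L>\alpha]\le e^{\alpha-2\Lambda}\le e^{-\Lambda}\le\frac{\alpha}{2m}.$$
Every transcript with $L\le\alpha$ has $P(\Pi)\le e^\alpha P'(\Pi)$, and the lemma follows. ■

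From now on the labels are random. Given the points, they are independent with means $p_i$. The next lemma follows the standard argument that privacy implies generalization [2, 16].

**Lemma 5** *Let $Q$ be a function from transcripts to $\mathbb R^m$ with $\|Q(\Pi)\|_1\le1$ always. Then $E[Q(\Pi)\cdot(p-y)]\le9\alpha$.*

**Proof:** Fix $j$, and let $\Pi'$ be the transcript when $y_j$ is replaced by 0. Define
$$V=\tfrac12Q_j(\Pi)(p_j-y_j),\qquad V'=\tfrac12Q_j(\Pi')(p_j-y_j).$$
Both lie in $[-1,1]$. Since $\Pi'$ is independent of $y_j$ we have $E[V']=0$, so the positive and negative parts of $V'$ satisfy $E[V'_+]=E[V'_-]$.

Apply Lemma 4 in both directions for each fixed $y$, and then average over $y$. This gives
$$E[V_+]\le e^\alpha E[V'_+]+\frac{\alpha}{2m},\qquad E[V'_-]\le e^\alpha E[V_-]+\frac{\alpha}{2m}.$$
Since $\alpha\le1/3$, it follows that
$$E[V]\le(e^{2\alpha}-1)E[V_-]+\frac{3\alpha}{2m}\le3\alpha\,E|Q_j(\Pi)|+\frac{3\alpha}{2m}.$$
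Summing over $j$ and multiplying by 2 proves the lemma. ■

### 4.3 PUTTING IT ALL TOGETHER

For a cell $S$ let $W_S=\sum_{i\in S}\omega_i$. A *test* for $S$ is a vector $a\in\mathbb R^d$ such that $\|a\|\le R$ and $|a\cdot\bar x_i|\ge1$ for all $i\in S$. Its *value* is
$$\Delta_S(a)=\frac{\sum_{i\in S}\omega_i\,(p_i-v_S)\,(a\cdot\bar x_i)}{\sum_{i\in S}\omega_i\,|a\cdot\bar x_i|}.$$
The two vectors $(0,\dots,0,\pm1)$ are always tests. We call them the *constant tests* $\pm1$.

**Lemma 6** *Suppose that for every transcript we choose a test $a_S$ for each cell $S$. The choice may depend on the points and on the target, but it may depend on the labels only through the transcript. Then*
$$E\Big[\sum_S\frac{W_S}{m}\Delta_S(a_S)\Big]\le13\alpha.$$

**Proof:** Let $z^S\in\mathbb R^m$ have entries $\omega_i(a_S\cdot\bar x_i)$ on $S$ and zero elsewhere. Then $\|z^S\|_1\ge W_S$. Put
$$Q=\sum_S\frac{W_S}{m}\cdot\frac{z^S}{\|z^S\|_1},$$
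so that $\|Q\|_1\le1$. Since $|h_i-v_S|\le\alpha$ for $i\in S$, the sum in the lemma is at most $\alpha+Q\cdot(p-h)$. Since $K$ is symmetric,
$$Q\cdot(p-h)=Q\cdot(p-y)+Q\cdot g+(Q-KQ)\cdot(y-h).$$
The first term has expectation at most $9\alpha$ by Lemma 5. The second has expectation at most $2\alpha$ by Lemma 3.

For the third term, $Q$ is a combination of at most $m$ vectors $z^S$ with coefficients at most $1/m$. Part 3 of Lemma 1 therefore gives $\|Q-KQ\|\le\sqrt\mu\,R$. As $\|y-h\|\le2\sqrt m$, the third term is at most $2R\sqrt{\mu m}=\alpha$. ■

The last lemma of this section passes from the input points to a new point.

**Lemma 7** *Let $\phi:\mathbb Q^n\times[-1,1]\to[0,1]$ be any function. Let $h$ be the output of LEVEL-AVERAGE on $m$ random labelled examples, let $H$ be the hypothesis of Section 3.4, and let $x\sim\mathcal D$ be a new point. Then*
$$E[\phi(x,H(x))]\le E\Big[\frac1m\sum_{i=1}^m\phi(x_i,h_i)\Big]+3\alpha.$$

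**Proof:** Suppose that $x$ were inserted with its own random label and that sampling were exact. The input would then be $m$ independent labelled examples, and the position $j$ would be independent of them. So the two expectations would be equal.

By Lemma 4, replacing the label of $x$ by 0 adds at most $e^\alpha-1+\alpha/(2m)\le2\alpha$. Sampling with finite precision adds at most $\alpha$. ■

## 5 LEVEL-AVERAGE CAN LEARN WITH MONOTONIC NOISE UNDER ANY DISTRIBUTION

For the next two theorems we take $\alpha=1/\lceil50/\epsilon\rceil$, where $0<\epsilon\le1/2$.

**Theorem 1** *The learner of Section 3.4 uses $O(n\log^2(n/\epsilon)/\epsilon^6)$ examples, and its hypothesis $H$ can be constructed and evaluated in polynomial time. For every distribution on $\mathbb Q^n$ and every halfspace with dominated monotonic noise of rate $\eta$,*
$$E[\mathrm{err}(\mathrm{sign}\,H)]\le\eta+\epsilon.$$

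**Proof:** Fix $x_1,\dots,x_m$. Write $s_i=f(x_i)$ and $\psi_i=1-2\hat\eta(|w\cdot x_i-\theta|)$. The noise condition says that $s_ip_i\ge\psi_i$.

Consider the following system in $a\in\mathbb R^d$:
$$s_i(a\cdot\bar x_i)\ge1\ \text{ for all }i,\qquad s_i(a\cdot\bar x_i)\ge s_j(a\cdot\bar x_j)\ \text{ whenever }\psi_i>\psi_j.$$
Since $\hat\eta$ is nonincreasing, $\psi_i>\psi_j$ implies $|w\cdot x_i-\theta|>|w\cdot x_j-\theta|$. Lowering $\theta$ very slightly preserves these strict inequalities and the signs $s_i$, and leaves no $x_i$ on the hyperplane. A large multiple of the resulting vector $(w,-\theta)$ solves the system. By Fact 2 there is a solution $a$ with $\|a\|\le R$, and it is a test for every cell.

For $i\in S$ we have
$$(p_i-v_S)(a\cdot\bar x_i)\ge(\psi_i-|v_S|)\,|a\cdot\bar x_i|.$$
The numbers $\psi_i$ and $|a\cdot\bar x_i|$ satisfy the hypothesis of Fact 1. Hence
$$\Delta_S(a)\ge\frac1{W_S}\sum_{i\in S}\omega_i\psi_i-|v_S|.$$

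Next let $a'_S$ be the constant test $-\mathrm{sign}(v_S)$. Every $i\in S$ has $\mathrm{sign}(h_i)=\mathrm{sign}(v_S)$, so
$$\Delta_S(a'_S)=|v_S|-\frac1{W_S}\sum_{i\in S}\omega_i\,p_i\,\mathrm{sign}(h_i).$$
The terms $|v_S|$ cancel when we add the last two displays. Two applications of Lemma 6 now give
$$E\Big[\frac1m\sum_i\omega_i\big(\psi_i-p_i\,\mathrm{sign}(h_i)\big)\Big]\le26\alpha.$$
Each term in parentheses is at most 2, so by Lemma 2 removing the weights costs at most $4\alpha$. Equivalently,
$$E\Big[\frac1m\sum_i\frac{1-p_i\,\mathrm{sign}(h_i)}2\Big]\le\frac1m\sum_i\hat\eta(|w\cdot x_i-\theta|)+15\alpha.$$

Finally, average over the points and apply Lemma 7 with $\phi(x,t)=(1-p(x)\,\mathrm{sign}(t))/2$, which is the probability that the label of $x$ differs from $\mathrm{sign}(t)$. We obtain $E[\mathrm{err}(\mathrm{sign}\,H)]\le\eta+18\alpha$. ■

**Corollary 1** *Under the assumptions of Theorem 1, error at most $\eta+\epsilon$ can be achieved with probability $1-\delta$ in polynomial time from $O(n\log^2(n/\epsilon)\log(2/\delta)/\epsilon^7)$ examples.*

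**Proof:** Run the learner with accuracy $\epsilon/4$. By Markov's inequality, its error is at most $\eta+\epsilon/2$ with probability at least $\epsilon/6$. Among $k=O(\log(2/\delta)/\epsilon)$ independent runs, one therefore succeeds with probability at least $1-\delta/2$. Estimate all $k$ errors to within $\epsilon/4$ from $O(\log(k/\delta)/\epsilon^2)$ further examples, and output the hypothesis with the lowest estimate. ■

Suppose that the noise is exactly monotonic and that $\hat\eta\le\eta_{\max}$ for a known $\eta_{\max}<1/2$. By (1), using accuracy $\epsilon(1-2\eta_{\max})$ then gives $\Pr[\mathrm{sign}\,H(x)\ne f(x)]\le\epsilon$. This is PAC learning of the target in the usual sense, and it includes classification noise.

## 6 LEVEL-AVERAGE CAN LEARN MONOTONE SINGLE-INDEX MODELS

### 6.1 LEARNING THE CONDITIONAL MEAN

**Theorem 2** *For every distribution on $\mathbb Q^n$ and every monotone single-index model with labels in $[-1,1]$, the learner of Theorem 1 satisfies*
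$$E\,|H(x)-u(w\cdot x)|\le\epsilon,$$
*where the expectation is over $H$ and a new point $x$.*

**Proof:** Fix the points and a cell $S$. Let $S_+=\{i\in S:p_i>v_S\}$ and $S_-=S\setminus S_+$, and put
$$A_\pm=\frac1{W_S}\sum_{i\in S_\pm}\omega_i\,|p_i-v_S|.$$
Since $u$ is nondecreasing, $p_i>p_j$ implies $w\cdot x_i>w\cdot x_j$. In particular some threshold strictly separates the values of $w\cdot x_i$ on $S_+$ from those on $S_-$. After scaling, Fact 2 gives a test $a_S$ such that

- $a_S\cdot\bar x_i\ge1$ on $S_+$ and $a_S\cdot\bar x_i\le-1$ on $S_-$;
- $a_S\cdot\bar x_i\ge a_S\cdot\bar x_j$ whenever $i,j\in S$ and $p_i>p_j$.

On each of $S_+$ and $S_-$, the numbers $|p_i-v_S|$ and $|a_S\cdot\bar x_i|$ satisfy the hypothesis of Fact 1. Each of these two sets has total weight at most $W_S$, so
$$\sum_{i\in S_\pm}\omega_i(p_i-v_S)(a_S\cdot\bar x_i)\ge A_\pm\sum_{i\in S_\pm}\omega_i\,|a_S\cdot\bar x_i|.$$
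It follows that $\Delta_S(a_S)\ge\min(A_+,A_-)$. One of the two constant tests, say $a'_S$, has value $|A_+-A_-|$. Therefore
$$A_++A_-=2\min(A_+,A_-)+|A_+-A_-|\le2\Delta_S(a_S)+\Delta_S(a'_S).$$

By Lemma 6,
$$E\Big[\frac1m\sum_S\sum_{i\in S}\omega_i|p_i-v_S|\Big]\le39\alpha.$$
Replacing $v_S$ by $h_i$ costs at most $\alpha$, and removing the weights costs at most $4\alpha$. Thus $E[\frac1m\sum_i|p_i-h_i|]\le44\alpha$. Lemma 7 with $\phi(x,t)=|p(x)-t|/2$ now gives $E|H(x)-p(x)|\le50\alpha\le\epsilon$. ■

### 6.2 FINDING A WEIGHT VECTOR

The hypothesis $H$ is evaluated by running an algorithm on the stored sample. If we allow more examples, it can be replaced by a hypothesis of the same form as the target.

**Theorem 3** *There is a polynomial-time algorithm which uses $\mathrm{poly}(n,1/\epsilon,1/\delta)$ examples and outputs a vector $\hat w$ and a nondecreasing step function $\hat u$. For every distribution on $\mathbb Q^n$ and every monotone single-index model with labels in $[-1,1]$, with probability at least $1-\delta$,*
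$$E_{x\sim\mathcal D}\,|\hat u(\hat w\cdot x)-u(w\cdot x)|\le\epsilon.$$

**Proof:** Let $\gamma=1/\lceil16/\epsilon\rceil$, and draw $r=O((n\log(1/\gamma)+\log(1/\delta))/\gamma^2)$ points $x_1,\dots,x_r$. Independently, obtain $H$ from Theorem 2 with accuracy $\gamma\delta/(2r)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $|H(x_i)-p(x_i)|\le\gamma$ for every $i$. Assume that this holds.

Use linear programming to find $\hat w$ such that
$$\hat w\cdot(x_i-x_j)\ge1\quad\text{whenever }H(x_i)>H(x_j)+2\gamma.$$
Every such pair has $p(x_i)>p(x_j)$, so a multiple of $w$ is feasible. Define
$$\hat u(t)=\max\big(\{-1\}\cup\{H(x_i):\hat w\cdot x_i\le t\}\big).$$
The constraints imply $H(x_j)\le\hat u(\hat w\cdot x_j)\le H(x_j)+2\gamma$. Hence $|\hat u(\hat w\cdot x_j)-p(x_j)|\le3\gamma$ for all $j$.

For each multiple $c$ of $\gamma$ in $[-1,1]$, consider the two sets
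$$\{x:p(x)\le c,\ \hat u(\hat w\cdot x)>c+3\gamma\},\qquad\{x:p(x)\ge c,\ \hat u(\hat w\cdot x)<c-3\gamma\}.$$
There are at most $6/\gamma$ such sets, and none contains any $x_j$. Each is the intersection of a fixed set with a possibly trivial halfspace, so it belongs to a fixed class of VC dimension at most $n+1$.

We use the following theorem of [4]. For a class of VC dimension $D$, a sample of size $O((D\log(1/\rho)+\log(1/\delta'))/\rho)$ meets every member of probability greater than $\rho$, except with probability $\delta'$. Take $\rho=\gamma^2$ and $\delta'=\gamma\delta/12$. Then, except with probability $\delta/2$, all of the sets above have probability at most $\gamma^2$.

Every $x$ with $|\hat u(\hat w\cdot x)-p(x)|>4\gamma$ lies in one of these sets. So the $L_1$ error is at most $4\gamma+2(6/\gamma)\gamma^2=16\gamma\le\epsilon$. ■

**Corollary 2** *Under any distribution on $\mathbb Q^n$, if the noise is monotonic with $\hat\eta\le1/2$ and rate $\eta$, then a halfspace with error at most $\eta+\epsilon$ can be found with probability $1-\delta$ in polynomial time.*

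**Proof:** The function $\mathrm{sign}(\hat u(\hat w\cdot x))$ from Theorem 3 is a halfspace, possibly a constant one. Wherever it differs from $f$ we have $|p(x)|\le|\hat u(\hat w\cdot x)-p(x)|$. Since $|p(x)|=1-2\hat\eta(|w\cdot x-\theta|)$, the claim follows from (1). ■

## 7 STATISTICAL QUERIES CANNOT HANDLE NOISE WHICH GROWS WITH THE DISTANCE

One might suspect that it is enough for the noise to depend only on the distance from the hyperplane. We give evidence against this in Kearns's statistical query model [26]. A query of tolerance $\tau$ is a function $\varphi(x,y)\in[-1,1]$, and the answer may be any number within $\tau$ of $E[\varphi(x,y)]$. The proof uses the hidden-direction distributions of Diakonikolas, Kane and Stewart [14] and the correlation argument of Feldman et al. [17]. The same tools were applied to Massart noise in [12].

**Theorem 4** *Modify the definition of monotonic noise by letting $\hat\eta$ be nondecreasing with values in $\{0,1/2\}$. For every $C>0$ there is a constant $\epsilon>0$ with the following property. Any statistical query algorithm which uses tolerance $n^{-C}$, and which achieves error $\eta+\epsilon$ with probability $2/3$ for every distribution, halfspace and such $\hat\eta$, makes $2^{\Omega(\sqrt n)}$ queries.*

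**Proof:** Fix an integer $k>12C$. Implied constants below may depend on $k$. By Gauss–Hermite quadrature there is a finitely supported random variable $A$ whose first $k$ moments are those of a standard Gaussian $N$. Let $c$ be an atom of $A$, let $\pi_0$ be its mass, and choose $\Gamma>0$ so that all other atoms are at distance at least $3\Gamma$ from $c$.

With $N$ independent of $A$, put
$$\nu=n^{-k/12},\qquad Z=\sqrt{1-\nu^2}\,A+\nu N,\qquad\theta=c\sqrt{1-\nu^2}.$$
The first $k$ moments of $Z$ are also Gaussian. For a unit vector $w$, let $w\cdot x$ be distributed as $Z$, and let the component of $x$ orthogonal to $w$ be an independent standard Gaussian. Let $\hat\eta(t)$ be 0 for $t\le\Gamma$ and $1/2$ otherwise. Then $\eta=(1-\pi_0)/2+o(1)$, and $p(x)=u(w\cdot x)$ for
$$u(z)=\mathrm{sign}(z-\theta)\,\mathbf 1[|z-\theta|\le\Gamma].$$
We take $\epsilon=\pi_0/4$.

Let the *null distribution* have a standard Gaussian $x$ and an independent uniform label. Inner products and norms below are taken with respect to it. If $\xi$ is the density of $Z$ relative to $N$, then the labelled examples have density $1+D_w$ relative to the null distribution, where
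$$D_w(x,y)=\xi(w\cdot x)-1+y\,\xi(w\cdot x)\,u(w\cdot x).$$
A Gaussian integral gives $\|\xi\|^2=O(1/\nu)$, so $\|D_w\|^2=O(1/\nu)$.

The Hermite coefficients of $\xi-1$ vanish up to degree $k$. Those of $\xi u$ are $O(\nu)$ up to degree $k$. To see this, let $q$ be a fixed polynomial. The atom $c$ contributes $\pi_0E[\mathrm{sign}(N)\,q(\theta+\nu N)]=O(\nu)$ to $E[u(Z)q(Z)]$, up to an exponentially small tail, and the other atoms contribute exponentially small amounts.

Orthonormal Hermite polynomials of degree $j$ in $w\cdot x$ and in $w'\cdot x$ have inner product $(w\cdot w')^j$, and those of different degrees are orthogonal. Hence, if $|w\cdot w'|\le n^{-1/4}$,
$$|\langle D_w,D_{w'}\rangle|=O(\nu^2+n^{-k/4}/\nu)=O(n^{-k/6}).$$
Choosing vectors at random gives a set of $2^{\Omega(\sqrt n)}$ unit vectors in which every pair satisfies this condition.

Let $\tau=n^{-C}$, and suppose that a query $\varphi$ has $|\langle\varphi,D_w\rangle|>\tau$ for $M$ of these vectors. Applying the Cauchy–Schwarz inequality to a suitably signed sum of the $D_w$, we get
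$$M^2\tau^2\le M\cdot O(1/\nu)+M^2\cdot O(n^{-k/6}).$$
Since $k>12C$, this forces $M\le\mathrm{poly}(n)$.

Now answer every query with its expectation under the null distribution, and regard $y\,H(x)$ as one more query, where $H$ is the output. Unless the algorithm makes $2^{\Omega(\sqrt n)}$ queries, for all but a $o(1)$ fraction of the vectors $w$ every answer is legal and $\mathrm{err}(H)\ge(1-\tau)/2>\eta+\epsilon$.

Finally, the examples can be made rational. Round each coordinate to $n$ binary places and draw the label according to the rounded point. This changes the conditional distribution of the label only when $w\cdot x$ is within $\sqrt n\,2^{-n}$ of $\theta$ or $\theta\pm\Gamma$. That event has probability $2^{-\Omega(n)}$, which is absorbed by running the argument with $\tau/2$ in place of $\tau$. ■

## 8 CONCLUSION

For the purpose of prediction, monotonic noise can be tolerated in polynomial time under every distribution on rational examples, with a sample size nearly linear in the dimension.

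Several quantitative questions remain. Our dependence on $1/\epsilon$ is far from the quadratic dependence which AVERAGE achieves on the sphere. We do not know whether nearly linearly many examples suffice to output a halfspace in polynomial time, since Theorem 3 needs a much larger polynomial. Finally, the running time of SHRINK depends on the bit length of the examples, and it would be desirable to bound the number of arithmetic operations in terms of $n$ and $\epsilon$ alone.
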